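\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\mpi}{\boldsymbol{\pi}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\tvec}{\mathrm{vec}}

\title{An Elementary Proof of the Jacobi Matrix Form of\\
Spectral Methods for Parameterized Matrix Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

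\maketitle

\begin{abstract}
Consider a linear system $A(s)x(s)=b(s)$ with a parameter $s\in[-1,1]$.
Constantine, Gleich, and Iaccarino showed, for analytic data, that the
coefficients of a spectral Galerkin approximation solve the system obtained by
evaluating $A$ and $b$ at the infinite Jacobi matrix and then truncating. We
prove this theorem directly from the three-term recurrence, without quadrature
or operator theory. The proof needs only continuity of $A$ and $b$, and it gives
the converse as well. When $A$ is nonsingular at the Gauss points, the same
calculation yields the companion system for the pseudospectral method. An
example shows that nonsingularity of $A(s)$ does not guarantee that the Galerkin
system has a solution.
\end{abstract}

\section{Introduction}

We study polynomial approximations to the solution of a linear system whose
entries are functions of one parameter. Systems of this kind appear, for
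instance, when a differential equation with a random coefficient is discretized
in space~\cite{Ghanem91,Xiu02}. A pseudospectral method builds the approximation
from solutions at the Gauss points, while a Galerkin method makes the residual
orthogonal to the polynomials of low degree. Constantine, Gleich, and
Iaccarino~\cite{CGI09} related the two through the Jacobi matrix of the
underlying weight. The pseudospectral system comes from truncating that matrix
and substituting it for the parameter. Their main
theorem~\cite[Theorem~4.7]{CGI09} says that the Galerkin system comes from the
same two operations in the opposite order.

Two routes to this theorem are available in the literature. The original proof
first treats the pseudospectral method by diagonalizing the finite Jacobi
matrix. For polynomial data it then locates the Galerkin matrix inside a larger
pseudospectral matrix, and it finishes with limits in the number of Gauss
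points and in the degrees of the data. It rests on six preliminary statements,
and its last step takes a limit of solutions, which presumes that the Galerkin
matrix is nonsingular. (A later paper~\cite{CGI10} factors the Galerkin matrix
after its integrals are replaced by quadrature.) The second route is through
operator theory. The Jacobi matrix defines a bounded self-adjoint operator, the
orthonormal polynomials are complete, and so this operator is unitarily
equivalent to multiplication by $s$; see Koelink~\cite[Section~3.3]{Koelink01}.
The functional calculus then identifies a function of the Jacobi matrix with
the matrix of multiplication by that function, as in Sarmavuori and
S\"arkk\"a~\cite{Sarmavuori17} and Gutleb, Olver, and
Slevinsky~\cite[Definition~2.6]{Gutleb23}. The theorem follows quickly once
this theory is in place.

We show that both sets of tools can be dropped. The recurrence says that the
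vector of orthonormal polynomials is, at each $s$, a formal eigenvector of the
Jacobi matrix. Integrating that relation shows that the residual of the
truncated linear system is the list of Galerkin conditions. Every sum involved
is finite, and the only limit is the one that defines a function of an infinite
matrix. The argument applies to continuous $A$ and $b$ and inverts nothing.

The ingredients are classical. The eigenvector relation underlies the algorithm
of Golub and Welsch~\cite{Golub69}. Its extension to polynomials in the Jacobi
matrix is standard in work on modified weights; see Kautsky and
Golub~\cite{Kautsky83} and, for the infinite form used
here,~\cite[Section~1]{Gutleb23}. The link between functions of the finite
Jacobi matrix and Gauss sums appears in Dickinson and
Certain~\cite{Dickinson68}. We claim no novelty for these identities. Our
contribution is the direct derivation of the theorem from them.

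Section~\ref{sec:problem} states the problem, and section~\ref{sec:spectral}
defines the two methods. The proof is in section~\ref{sec:connections}, and
section~\ref{sec:example} works out an example. We do not reprove the error
estimates of~\cite{CGI09}, which are separate from the main theorem.
Table~\ref{tab:notation} collects the notation; as in~\cite{CGI09},
\emph{indices start at 0.}

\begin{table}[ht]
\centering
\caption{Notation. Brackets act entry by entry on vectors and matrices.}
\label{tab:notation}
\begin{tabular}{cl}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
$\ip{f}$ & $\int_{-1}^1 f(s)w(s)\,ds$\\
$\ip{f}_n$ & the $n$-point Gauss sum for $\ip{f}$\\
$\|f\|_\infty$ & the maximum of $|f|$ on $[-1,1]$\\
$\submatrixplaceholder$\\[-\normalbaselineskip]
$[\mM]_{n\times n}$ & the leading $n\times n$ block of $\mM$\\
$\tvec(\mM)$ & the columns of $\mM$, stacked in order\\
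$\ve_k$ & the $k$th coordinate vector of $\mathbb{R}^n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Parameterized Matrix Equations}
\label{sec:problem}

Fix an integrable weight $w$ that is positive on $(-1,1)$ and has $\ip{1}=1$.
Let $A(s)$ be a real $N\times N$ matrix and $b(s)$ a real $N$-vector, both
continuous on $[-1,1]$. The equation of interest is
\begin{equation}
\label{eq:main}
A(s)x(s)=b(s),\qquad s\in[-1,1],
\end{equation}
and the residual of a trial function $y$ is $r(y)=Ay-b$. The hypotheses
of~\cite{CGI09}, namely analytic data with $A(s)$ bounded away from
singularity, are a special case.

\section{Spectral Methods}
\label{sec:spectral}

This section fixes definitions. The facts quoted about orthogonal polynomials
can be found in~\cite{Gautschi04,Szego39}.

\subsection{Orthogonal Polynomials and Gaussian Quadrature}

Let $\pi_0=1,\pi_1,\pi_2,\dots$ be the orthonormal polynomials for $w$, so that
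$\deg\pi_k=k$ and $\ip{\pi_k\pi_l}=\delta_{kl}$. With $\pi_{-1}=0$, they obey
\[
s\pi_k(s)=\beta_k\pi_{k-1}(s)+\alpha_k\pi_k(s)+\beta_{k+1}\pi_{k+1}(s),
\qquad k\geq 0.
\]
The \emph{Jacobi matrix} $\mJ_\infty$ is the infinite symmetric tridiagonal
matrix with diagonal $\alpha_0,\alpha_1,\dots$ and off-diagonal
$\beta_1,\beta_2,\dots$. In terms of $\mpi_\infty=[\pi_0,\pi_1,\dots]^T$, the
recurrence reads
\begin{equation}
\label{eq:eiginf}
\mJ_\infty\mpi_\infty(s)=s\,\mpi_\infty(s).
\end{equation}

Put $\mJ_n=[\mJ_\infty]_{n\times n}$ and $\mpi_n=[\pi_0,\dots,\pi_{n-1}]^T$. The
zeros $\lambda_0,\dots,\lambda_{n-1}$ of $\pi_n$ are distinct and lie in
$(-1,1)$. At these \emph{Gauss points}, the first $n$ rows of \eqref{eq:eiginf}
become
\begin{equation}
\label{eq:eigfin}
\mJ_n\mpi_n(\lambda_k)=\lambda_k\mpi_n(\lambda_k).
\end{equation}
The Gauss rule $\ip{f}_n=\sum_{k=0}^{n-1}\nu_kf(\lambda_k)$ is exact for
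polynomials of degree at most $2n-1$. In particular, $\ip{\mpi_n}_n=\ve_0$.

\subsection{Functions of the Jacobi Matrix}

The matrix $f(\mJ_n)$ has its usual meaning: it has the eigenvectors of $\mJ_n$
and the eigenvalues $f(\lambda_k)$. For a polynomial $p$, the matrix
$p(\mJ_\infty)$ is formed by matrix multiplication and is banded. Other
functions are reached by a limit.

\begin{definition}
\label{def:fJ}
Let $f$ be continuous on $[-1,1]$, and let $p_t$ be polynomials with
$\|f-p_t\|_\infty\to0$; these exist by the Weierstrass theorem. Then
$f(\mJ_\infty)$ is the entrywise limit of $p_t(\mJ_\infty)$.
\end{definition}

Lemma~\ref{lem:key} will show that the limit exists and does not depend on the
choice of $p_t$. If the power series of $f$ about $0$ converges on $[-1,1]$,
then it converges uniformly there by Abel's theorem, and its partial sums may
serve as $p_t$. This is the limit taken in~\cite{CGI09}.
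Definition~\ref{def:fJ} also covers functions such as $1/(1+25s^2)$, which is
analytic near $[-1,1]$ although its series converges only for $|s|<1/5$.

Following~\cite{CGI09}, we assemble these matrices in blocks of size
$n\times n$. For $i,j=0,\dots,N-1$,
\begin{align*}
A(\mJ_n)&=\bigl(A_{ij}(\mJ_n)\bigr)_{i,j}, &
[A]_n(\mJ_\infty)&=\bigl([A_{ij}(\mJ_\infty)]_{n\times n}\bigr)_{i,j},\\
b(\mJ_n)&=\bigl(b_i(\mJ_n)\bigr)_{i}, &
[b]_n(\mJ_\infty)&=\bigl([b_i(\mJ_\infty)]_{n\times n}\bigr)_{i}.
\end{align*}
The matrices in the first line are $Nn\times Nn$, and those in the second are
$Nn\times n$.

\subsection{Pseudospectral Methods}

Suppose that $A$ is nonsingular at the Gauss points, so that \eqref{eq:main}
determines each $x(\lambda_k)$. The $n$-term pseudospectral approximation is
$\mX_p\mpi_n(s)$, where
\[
\mX_p=\ip{x\mpi_n^T}_n.
\]
Thus block $j$ of $\tvec(\mX_p^T)$ is $\ip{x_j\mpi_n}_n$.

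\subsection{Spectral Galerkin}

Let $\mX_g$ be a real $N\times n$ matrix. The polynomial $x_{g,n}=\mX_g\mpi_n$
is an $n$-term Galerkin approximation if
\begin{equation}
\label{eq:galerkin}
\ip{r_i(x_{g,n})\,\mpi_n}=0,\qquad i=0,\dots,N-1.
\end{equation}

\section{Connections Between Pseudospectral and Galerkin}
\label{sec:connections}

One lemma serves both methods. It says that applying $f$ of the Jacobi matrix
to the coefficients of $g$ produces the coefficients of $fg$.

\begin{lemma}
\label{lem:key}
Let $f$ be continuous on $[-1,1]$.
\begin{enumerate}
\item[(i)] For every function $g$ on the Gauss points,
$f(\mJ_n)\ip{g\mpi_n}_n=\ip{fg\mpi_n}_n$.
\item[(ii)] The matrix $f(\mJ_\infty)$ is well defined, and for every
polynomial $g$,
$f(\mJ_\infty)\ip{g\mpi_\infty}=\ip{fg\mpi_\infty}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:eigfin},
$f(\mJ_n)\mpi_n(\lambda_k)=f(\lambda_k)\mpi_n(\lambda_k)$. Multiply by
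$\nu_kg(\lambda_k)$ and sum over $k$.

(ii) By \eqref{eq:eiginf},
$p_t(\mJ_\infty)\mpi_\infty(s)=p_t(s)\mpi_\infty(s)$, and each row of this
equation is a finite sum. Multiply by $g(s)$ and integrate:
\[
p_t(\mJ_\infty)\ip{g\mpi_\infty}=\ip{p_tg\mpi_\infty}.
\]
Since $p_t\to f$ uniformly, the right side tends entrywise to
$\ip{fg\mpi_\infty}$. For $g=\pi_l$ the left side is column $l$ of
$p_t(\mJ_\infty)$, so $f(\mJ_\infty)$ exists and depends only on $f$. For any
polynomial $g$, the vector $\ip{g\mpi_\infty}$ has finitely many nonzero
entries, so the left side tends to $f(\mJ_\infty)\ip{g\mpi_\infty}$.
\end{proof}

Part (i) gives the pseudospectral system of~\cite[Corollary~4.4]{CGI09}.

\begin{theorem}
\label{thm:pseudo}
Let $A$ and $b$ be continuous on $[-1,1]$, with $A$ nonsingular at the $n$
Gauss points. Then $A(\mJ_n)\tvec(\mX_p^T)=b(\mJ_n)\ve_0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:key}(i) with $(f,g)=(A_{ij},x_j)$ and with
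$(f,g)=(b_i,1)$. Block $i$ of the left side is
\[
\sum_jA_{ij}(\mJ_n)\ip{x_j\mpi_n}_n
=\ip{(Ax)_i\,\mpi_n}_n=\ip{b_i\mpi_n}_n=b_i(\mJ_n)\ve_0.\qedhere
\]
\end{proof}

Part (ii) gives the main theorem~\cite[Theorem~4.7]{CGI09}, together with its
converse. The proof uses neither part (i) nor Theorem~\ref{thm:pseudo}.

\begin{theorem}
\label{thm:main}
Let $A$ and $b$ be continuous on $[-1,1]$, and let $n\geq1$. Then $\mX_g\mpi_n$
is an $n$-term Galerkin approximation for \eqref{eq:main} if and only if
\begin{equation}
\label{eq:system}
[A]_n(\mJ_\infty)\tvec(\mX_g^T)=[b]_n(\mJ_\infty)\ve_0.
\end{equation}
\end{theorem}

\begin{proof}
Take any real $N\times n$ matrix $\mY$, let $\vy_j$ be column $j$ of $\mY^T$,
and put $y=\mY\mpi_n$. By orthonormality, $\ip{y_j\mpi_\infty}$ is $\vy_j$
followed by zeros, and $\ip{\mpi_\infty}$ is $\ve_0$ followed by zeros. Apply
Lemma~\ref{lem:key}(ii) with $(f,g)=(A_{ij},y_j)$ and with $(f,g)=(b_i,1)$, and
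keep the first $n$ entries:
\begin{equation}
\label{eq:residual}
\sum_j[A_{ij}(\mJ_\infty)]_{n\times n}\,\vy_j
-[b_i(\mJ_\infty)]_{n\times n}\,\ve_0
=\Bigl\langle\Bigl(\sum_jA_{ij}y_j-b_i\Bigr)\mpi_n\Bigr\rangle
=\ip{r_i(y)\,\mpi_n}.
\end{equation}
For $\mY=\mX_g$, the left side vanishes for all $i$ exactly when
\eqref{eq:system} holds, and the right side vanishes for all $i$ exactly when
\eqref{eq:galerkin} holds.
\end{proof}

The comparison made in~\cite{CGI09} is now complete:
\[
A(\mJ_n)\tvec(\mX_p^T)=b(\mJ_n)\ve_0,\qquad
[A]_n(\mJ_\infty)\tvec(\mX_g^T)=[b]_n(\mJ_\infty)\ve_0.
\]
The first system comes from summing the eigenvector relation over the Gauss
points, and the second from integrating it over the interval.

\begin{remark}
The symbol $f(\mJ_\infty)$ has two other natural readings. Both agree with
Definition~\ref{def:fJ}, so Theorem~\ref{thm:main} holds for them too. Nothing
above depends on this remark.

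The first is the entrywise limit of $f(\mJ_m)$ as $m\to\infty$. By
tridiagonality, the $k,l$ entries of $p_t(\mJ_m)$ and $p_t(\mJ_\infty)$ coincide
once $m>\max(k,l)+\deg p_t$. Also,
$\|f(\mJ_m)-p_t(\mJ_m)\|_2\leq\|f-p_t\|_\infty$ for every $m$. Let $m\to\infty$
and then $t\to\infty$.

The second is the continuous functional calculus on $\ell^2$. For finitely
supported $\vv$ we have
$|\vv^T\mJ_\infty\vv|=|\ip{s(\vv^T\mpi_\infty)^2}|\leq\vv^T\vv$, so
$\mJ_\infty$ defines a self-adjoint operator of norm at most $1$. In that
calculus, $f(\mJ_\infty)$ is by construction the norm limit of
$p_t(\mJ_\infty)$~\cite[Theorem~VII.1]{Reed80}, and norm convergence implies
convergence of entries.
\end{remark}

\section{An Example}
\label{sec:example}

Theorem~\ref{thm:main} does not assert that \eqref{eq:system} is solvable. A
standard sufficient condition is that $A(s)+A(s)^T$ be positive definite on
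$[-1,1]$. Indeed, \eqref{eq:residual} with $b=0$ then gives
\[
\tvec(\mY^T)^T[A]_n(\mJ_\infty)\tvec(\mY^T)=\ip{y^TAy}>0
\qquad\text{for }\mY\neq0.
\]
Nonsingularity of $A(s)$ alone is known not to suffice; see, for instance,
Pulch~\cite[Section~3.3]{Pulch19}. The following problem fails at every order.

Let $w(s)=\frac{2}{\pi}\sqrt{1-s^2}$. The $\pi_k$ are then the Chebyshev
polynomials of the second kind, with $\alpha_k=0$ and $\beta_k=1/2$. Consider
\begin{equation}
\label{eq:example}
\begin{bmatrix}1&s\\ s&s^2-\frac14\end{bmatrix}x(s)
=\begin{bmatrix}0\\ h(s)\end{bmatrix},
\qquad
h(s)=\frac{4}{5-4s}=\sum_{k=0}^\infty2^{-k}\pi_k(s).
\end{equation}
The series is the generating function $\sum_kz^k\pi_k(s)=(1-2sz+z^2)^{-1}$ at
$z=1/2$, and it converges uniformly because $|\pi_k|\leq k+1$. The data are
analytic for $|s|<5/4$ and the determinant is identically $-1/4$, so the
hypotheses of~\cite{CGI09} hold.

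Write $\vu$ and $\vv$ for the two blocks of unknowns. The pseudospectral system
is
\[
\vu+\mJ_n\vv=0,\qquad
\mJ_n\vu+\bigl(\mJ_n^2-\tfrac14\mI\bigr)\vv=h(\mJ_n)\ve_0,
\]
which has the unique solution $\vv=-4h(\mJ_n)\ve_0$, $\vu=-\mJ_n\vv$. In the
Galerkin system, $\mJ_n^2$ is replaced by
$[\mJ_\infty^2]_{n\times n}=\mJ_n^2+\frac14\ve_{n-1}\ve_{n-1}^T$, and
$h(\mJ_n)\ve_0$ by $\ip{h\mpi_n}$. Eliminating $\vu$ leaves
\[
\tfrac14\bigl(\ve_{n-1}\ve_{n-1}^T-\mI\bigr)\vv=\ip{h\mpi_n},
\]
whose last row reads $0=2^{1-n}$. By Theorem~\ref{thm:main}, problem
\eqref{eq:example} has no Galerkin approximation for any $n$.

The existence claim in~\cite[Section~3.5]{CGI09} therefore needs a further
hypothesis, and so does the Galerkin error estimate~\cite[Theorem~5.2]{CGI09}
that presupposes it. The main theorem is unaffected, since
Theorem~\ref{thm:main} applies to every Galerkin approximation that exists,
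unique or not.

\section{Summary and Conclusions}

For continuous data on $[-1,1]$, the Galerkin conditions are equivalent to the
truncated system in the infinite Jacobi matrix. The proof consists of
integrating the three-term recurrence, passing once to a uniform limit, and
reading off the first $n$ rows. When $A$ is nonsingular at the Gauss points,
replacing the integral by a Gauss sum gives the pseudospectral system. The
solvability of the Galerkin system is a separate question, and the proof does
not depend on it.

\end{document}
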